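# A short convergence proof for the ellipsoid trust region bundle method

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof that Kiwiel's ellipsoid trust region bundle method, run with zero stopping tolerance, minimizes a real-valued convex function on $\mathbb R^N$ whenever the starting ellipsoid contains a minimizer. Without this assumption, the same argument shows that the limiting objective value is no greater than the value at any point of any ellipsoid generated. No convergence result for another bundle or ellipsoid method is used.

AMS subject classification. Primary: 65K05. Secondary: 90C25.

Key words: Nonsmooth Optimization, Convex Programming, Bundle Method, Ellipsoid Algorithm, Global Convergence.

## 1 - INTRODUCTION

This note concerns the method of Kiwiel [K3] for minimizing a convex function $f:\mathbb R^N\to\mathbb R$, given its value and one subgradient at each trial point. The method keeps a best point $x^k$, a polyhedral model of $f$, and an ellipsoid that serves as a trust region. For zero stopping tolerance, Theorem 4.7 of [K3] states that the values $f(x^k)$ reach or tend to $\min f$ if the first ellipsoid meets $X^*=\operatorname{Argmin} f$. Theorem 4.8 of [K3] describes what happens without this assumption. We prove both theorems, with all the freedom that the method allows in choosing weights and discarding subgradients.

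The proof in [K3] has six lemmas, which treat termination, ellipsoid updates, weights, serious steps and null steps separately. In the hardest case, that of infinitely many consecutive null steps, it transforms the method into one from the monograph [K2] and imports the analysis given there. We know of no other proof. (A journal version of the report appeared as [K4]. We have not consulted it, and all comparisons refer to [K3].)

Our proof rests on three simplifications.

- A single contradiction covers all cases and both theorems. If an ellipsoid contains a point better than the limiting value, then the ellipsoid eventually stops changing, and the quantity in the stopping test stays away from zero. We show that these two things cannot happen together.
- The trust region test merely compares the weight with the norm of an average of subgradients. This bounds the weights at once and replaces the estimates of [K3, Lemma 4.4].
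- Null steps are excluded by evaluating two affine functions at the next trial point. We need neither a reduction to another algorithm nor a limit of the trial points.

The ingredients have well-known sources. The volume argument is Goffin's [G1], and is also used in [K3]. The aggregate linearization comes from [K1]. Inequality (4.2), and the idea of pairing it with the newest linearization, belong to the analysis of proximal bundle methods by Correa and Lemaréchal [C1]; see [L1, Lemmas 2 and 3] for a recent form. The null step estimates of [D2, Lemma 2] and [D1, Lemma 5.2] yield rates for proximal bundle methods by analyzing an auxiliary subproblem with two cuts, which we do not need. Our contribution is the shorter route from these ingredients to Kiwiel's theorems.

Section 2 derives three relations for the subproblem, and Section 3 recalls the algorithm. The convergence proof occupies Section 4. Section 5 treats variants of the method, and Section 6 concludes.

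For a symmetric positive definite matrix $A$ we write $|z|_A=\langle Az,z\rangle^{1/2}$, and $\operatorname{Vol}$ denotes Lebesgue measure. We take for granted the optimality conditions of convex quadratic programming, the continuity of $f$, and the boundedness of its subgradients on bounded sets [R1, Corollary 10.1.1 and Theorem 24.7].

## 2 - DERIVATION OF THE BASIC RELATIONS

At any moment the method has a best point $x$, a weight $\eta>0$, an ellipsoid
$$E=\{z:|z-c|_A\le 1\},\qquad B=A^{-1},$$
and a model $\hat f=\max_{j\in J}f_j$. Here $J$ is finite, and
$$f_j(z)=f(y^j)+\langle g^j,z-y^j\rangle,\qquad g^j\in\partial f(y^j),$$
is the linearization at an earlier trial point $y^j$. The method finds the solution $y$ of the subproblem
$$\text{minimize}\quad \hat f(z)+\tfrac{\eta}{2}|z-c|_A^2\quad\text{over } z\in\mathbb R^N. \tag{2.1}$$

The Lagrange multipliers $\lambda_j\ge0$ of this quadratic program sum to one and vanish unless $f_j(y)=\hat f(y)$. They define the aggregate linearization $\ell=\sum_j\lambda_jf_j$, whose gradient is $p=\sum_j\lambda_jg^j$. The optimality conditions give
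$$\ell\le\hat f\le f,\qquad \ell(y)=\hat f(y),\qquad y-c=-Bp/\eta. \tag{2.2}$$

Put
$$\alpha=f(x)-\ell(c),\qquad \Delta=f(x)-\hat f(y),\qquad \sigma=\alpha+|p|_B .$$
In [K3], $\alpha$ is written $\bar\alpha_p^k$, and the predicted decrease $\Delta$ is written $-v^k$. From (2.2),
$$|y-c|_A=|p|_B/\eta,\qquad \Delta=\alpha+|p|_B^2/\eta . \tag{2.3}$$
The Cauchy–Schwarz inequality gives
$$f(x)-f(z)\le f(x)-\ell(z)=\alpha-\langle p,z-c\rangle\le\sigma\qquad\text{for all } z\in E. \tag{2.4}$$

## 3 - THE METHOD

The following is Algorithm 3.1 of [K3] with zero stopping tolerance, in the notation above.

**Algorithm 3.1**

*Step 0 (Initialization).* Choose an ellipsoid $E=E_1$, a point $x^1\in\mathbb R^N$, parameters $m\in(0,1)$, $\eta_u>0$, $\chi\in(1,100]$, and a weight $\eta\in(0,\eta_u]$. Set $y^1=x^1$, $J=\{1\}$, $k=1$.

*Step 1 (Direction finding).* With $x=x^k$, solve (2.1) and compute $y,\ell,p,\alpha,\Delta,\sigma$.

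*Step 2 (Stopping criterion).* If $\sigma\le0$, stop. If $\alpha>0$, go to Step 4.

*Step 3 (Ellipsoid updating).* Replace $E$ by the ellipsoid $E_+$ of least volume containing $\{z\in E:\ell(z)\le f(x)\}$. Choose any $\eta\in(0,\eta_u]$ and return to Step 1.

*Step 4 (Weight updating).* If $|y-c|_A>1$, multiply $\eta$ by a factor in $[\chi,100]$ and return to Step 1.

*Step 5 (Descent test).* Set $y^{k+1}=y$ and compute $f_{k+1}$. If $f(y)\le f(x)-m\Delta$, set $x^{k+1}=y$ (a *serious step*). Otherwise set $x^{k+1}=x$ (a *null step*).

*Step 6 (Subgradient selection).* Replace $J$ by any subset of $J\cup\{k+1\}$ that contains $k+1$ and every $j$ with $\lambda_j>0$.

*Step 7.* After a serious step choose any $\eta\in(0,\eta_u]$. After a null step keep $\eta$. Increase $k$ by one and return to Step 1.

We call an execution of Step 1, together with the steps up to the next one, a *pass*. One iteration $k$ may contain several passes, or even infinitely many. In the latter case $\{x^k\}$ is finite although the algorithm does not stop.

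At Step 5 we have $y\in E$ and $\Delta\ge\alpha>0$, so $f(x^k)$ is nonincreasing. At Step 3 we have $\alpha\le0<\sigma$, so $p\ne0$. The retained set $\{z\in E:\langle p,z-c\rangle\le\alpha\}$ therefore has interior points and lies in one half of $E$.

## 4 - CONVERGENCE

The first lemma is classical (see [T1] for the best constant). We prove it by adding two quadratic inequalities, a device used for instance in [B1].

**Lemma 4.1.** *At Step 3, $E_+$ contains every $z\in E$ with $f(z)\le f(x)$. Moreover, $\operatorname{Vol}(E_+)\le q\operatorname{Vol}(E)$, where $q<1$ depends only on $N$.*

**Proof.** The first claim holds because $\ell\le f$. For the second, choose affine coordinates in which $E$ is the unit ball and the retained set lies in $\{z_1\ge0\}$. On this half-ball $z_1^2\le z_1$, so for any $s>0$ it is contained in the ellipsoid
$$|z|^2+s(z_1^2-z_1)\le1 .$$
The semiaxes are $r/\sqrt{1+s},r,\dots,r$, where $r^2=1+s^2/(4+4s)$. The squared volume ratio is $r^{2N}/(1+s)=1-s+O(s^2)$, which is less than $1$ for small $s$. ∎

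The second lemma deals with an ellipsoid that no longer changes.

**Lemma 4.2.** *Suppose that the algorithm does not stop and executes Step 3 only finitely often. Then $\inf\sigma=0$ over the passes made with the last ellipsoid.*

**Proof.** Consider only these passes, and choose affine coordinates in which their ellipsoid $E$ is the unit ball. Then $\alpha>0$ and $p=-\eta y$ in every pass. Suppose that always $\sigma\ge\delta>0$.

All but finitely many of the points $y^j$ lie in $E$. Hence the $|g^j|$, and so all the $|p|$, are bounded by some $G$. By (2.3), Step 4 increases $\eta$ only when $\eta<|p|$. Thus $\eta\le H:=\max\{\eta_u,100G\}$ throughout. Again by (2.3),
$$\delta\le\alpha+|p|\le\Delta+\sqrt{H\Delta},$$
so $\Delta\ge\varepsilon$ for a fixed $\varepsilon>0$.

Each serious step lowers $f(x)$ by at least $m\varepsilon$ and ends in $E$, where $f$ is bounded below. So there are finitely many serious steps. After the last one $\eta$ never decreases, and since $\eta\le H$ and $\chi>1$, it increases only finitely often. From some point on, then, $x$ and $\eta$ are constant and every pass ends in a null step.

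Take two consecutive such passes, marking the second with primes. By Step 6, the model $\hat f'$ majorizes both the new linearization at $y$ and the aggregate $\ell$. Evaluate these two functions at $y'$. The first, with the null step inequality $f(x)-f(y)<m\Delta$, gives
$$\Delta'\le f(x)-f(y)+G|y'-y|<m\Delta+G|y'-y| . \tag{4.1}$$
The second gives $\Delta'\le f(x)-\ell(y')=\Delta+\eta\langle y,y'-y\rangle$, that is,
$$\Delta'-\tfrac\eta2|y'|^2\;\le\;\Delta-\tfrac\eta2|y|^2-\tfrac\eta2|y'-y|^2 . \tag{4.2}$$

The quantity $\Delta-\frac\eta2|y|^2=\alpha+\frac\eta2|y|^2$ is positive. Summing (4.2) therefore shows that $|y'-y|\to0$. Then (4.1) gives $\limsup\Delta\le m\limsup\Delta$. This upper limit is finite, because (4.2) and $|y|\le1$ bound $\Delta$. Hence $\Delta\to0$, which contradicts $\Delta\ge\varepsilon$. ∎

The two lemmas now yield both convergence theorems of [K3].

**Theorem 4.3.** *Apply Algorithm 3.1 to a convex function $f:\mathbb R^N\to\mathbb R$, with any choices permitted by its rules.*

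*(i) Suppose that $E_1\cap X^*\ne\emptyset$. If $\{x^k\}$ is finite, its last element belongs to $X^*$. If it is infinite, $f(x^k)\to\min f$.*

*(ii) In general, let $f_\infty$ be the last value of $f(x^k)$ if the sequence is finite, and its limit (possibly $-\infty$) otherwise. Then $f_\infty\le f(z)$ for every point $z$ of every ellipsoid generated.*

**Proof.** Part (i) follows from (ii) by taking $z\in E_1\cap X^*$.

If (ii) fails, there are $\delta>0$ and a generated ellipsoid $E^\circ$ for which
$$S=\{z\in E^\circ: f(z)<f_\infty-\delta\}$$
is nonempty. Since $f$ is continuous, $\operatorname{Vol}(S)>0$. We always have $f(x)\ge f_\infty$, so by Lemma 4.1 the set $S$ lies in all later ellipsoids, and Step 3 is executed only finitely often.

In each pass with the last ellipsoid, (2.4) at a point of $S$ gives $\sigma>\delta$. Thus the algorithm does not stop, and Lemma 4.2 is contradicted. ∎

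Part (i) is Theorem 4.7 of [K3], and part (ii) contains the three alternatives of its Theorem 4.8.

**Remark 4.4.** Lemma 4.5 of [K3] also asserts that, with finitely many ellipsoid updates and infinitely many serious steps, $x^k$ tends to the last center. Neither theorem requires this, and it can fail if the weights tend to zero.

Take $f(z)=(z-\frac13)^2$, $E_1=[-1,1]$, $x^1=1$, $m\le\frac14$ and $\eta=\eta_u=\frac43$, and keep all linearizations. The first pass is a null step at $-1$, and the second is a serious step to $0$. The nearest trial points on the two sides of $\frac13$ are then at distances $e$ and $2e$ from it, with $e=\frac13$, and $x$ is the closer one. For small $\eta$, the solution $y$ is their midpoint, and
$$\Delta=3e^2,\qquad \alpha=\Delta-\eta y^2>0,\qquad f(x)-f(y)=\Delta/4 .$$
The step is serious, and the configuration recurs with $e$ halved. So $x^k\to\frac13$ while the center remains $0$.

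## 5 - MODIFICATIONS

The proofs of Lemma 4.2 and Theorem 4.3 use little about the model and the ellipsoid update. They remain valid under the following changes, which correspond to Sections 7 and 5 of [K3].

*Subgradient aggregation.* The model may be any finite maximum of convex combinations of the linearizations computed so far. After a null step it must majorize $\ell$ and the new linearization. Indeed, $G$ still bounds all gradients, and nothing else was used to obtain (4.1) and (4.2).

*Other cuts.* The method may stop whenever $f(x)\le\min_E f$, since this cannot happen while $S\subset E$. It may also use any ellipsoid updates that have the two properties in Lemma 4.1 for some fixed $q<1$. We only require that $\eta$ be reset to $(0,\eta_u]$ after updating, and that Step 4 be reached only with $\alpha>0$.

This includes shallow cuts whose retained set, in the coordinates of Lemma 4.1, lies in $\{z_1\ge\omega\}$ for a fixed $\omega\in(-1/N,0]$. Replacing $z_1^2-z_1$ by $(z_1-\omega)(z_1-1)$ in that proof gives the squared volume ratio $1-(1+N\omega)s+O(s^2)$, which is again less than $1$ for small $s$.

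## 6 - CONCLUSIONS

Both convergence theorems of [K3] follow from the classical volume reduction and one lemma about a fixed ellipsoid. That lemma needs only the two inequalities (4.1) and (4.2) to handle null steps. Like the original theorems, our result concerns objective values and gives no rate of convergence.

## REFERENCES

[B1] B.P. Burrell and M.J. Todd, The ellipsoid method generates dual variables, Mathematics of Operations Research, 10 (1985), pp. 688-700.

[C1] R. Correa and C. Lemaréchal, Convergence of some algorithms for convex minimization, Mathematical Programming, 62 (1993), pp. 261-275.

[D1] M. Díaz and B. Grimmer, Optimal convergence rates for the proximal bundle method, arXiv:2105.07874.

[D2] Y. Du and A. Ruszczyński, Rate of convergence of the bundle method, arXiv:1609.00842.

[G1] J.L. Goffin, Convergence rates of the ellipsoid method on general convex functions, Mathematics of Operations Research, 8 (1983), pp. 135-150.

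[K1] K.C. Kiwiel, An aggregate subgradient method for nonsmooth convex minimization, Mathematical Programming, 27 (1983), pp. 320-341.

[K2] K.C. Kiwiel, Methods of Descent for Nondifferentiable Optimization, Lecture Notes in Mathematics 1133, Springer, Berlin, 1985.

[K3] K.C. Kiwiel, An ellipsoid trust region bundle method for nonsmooth convex minimization, Rapport de Recherche 586, INRIA, Rocquencourt, 1986.

[K4] K.C. Kiwiel, An ellipsoid trust region bundle method for nonsmooth convex minimization, SIAM Journal on Control and Optimization, 27 (1989), pp. 737-757.

[L1] F.-Y. Liao and Y. Zheng, Revisiting proximal bundle methods: improved rates under Hölder smoothness, arXiv:2609.15806, 2026.

[R1] R.T. Rockafellar, Convex Analysis, Princeton University Press, Princeton, 1970.

[T1] M.J. Todd, On minimum volume ellipsoids containing part of a given ellipsoid, Mathematics of Operations Research, 7 (1982), pp. 253-261.
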